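\documentclass[10pt,conference,letterpaper]{IEEEtran}
\usepackage{cite,amsthm,amsmath,amssymb,algorithm,algpseudocode,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}[section]
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}

\begin{document}

\title{Tight Privacy Horizons for Group-based Decentralized Aggregation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Federated learning can run without a server if the sites average their models by the Alternating Direction Method of Multipliers (ADMM). Jeon, Ferdous, Rahman and Walid protect this computation by splitting $n$ users into changing groups of size $s$. Their main theorem states that a gap of $t_g$ iterations between meetings gives $2t_g-1$ private iterations. We show that this statement is incorrect, and we determine how long the protocol can be kept private. With a constant penalty, the best pattern that works for every penalty value has $\Theta(n^{2/3})$ private iterations, for each fixed $s\ge5$. With public, varying, positive penalties, $n/s$ iterations are attainable for infinitely many $n$, and $(n-1)/(s-1)$ is an upper bound. With a penalty of alternating sign, a gap of two gives privacy for infinitely many iterations, with no extra messages and with linear convergence. In that case a curious user learns only the average, up to an arbitrarily small statistical error.
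\end{abstract}

\section{Introduction}
Hospitals or factories that train a common model often cannot pool their records. In \emph{federated learning} (FL)~\cite{mcmahan}, they train locally and repeatedly average their parameters. The parameters are themselves sensitive, and the sites may have no server that they all trust. They then need a decentralized way to compute an average while hiding its terms.

Jeon et al.~\cite{jeon} proposed to achieve this through the communication pattern alone. In each ADMM iteration, users exchange messages inside small groups, and only group sums are announced. The groups come from a resolvable block design, so that a pair of users meets at most once in $t_g$ iterations. Their main theorem \cite[Thm.~III.2]{jeon} says that an honest-but-curious user first recovers another user's parameters at iteration $T_p=2t_g$, provided $s>t_g/(t_g-1)$.

That theorem is obtained by counting equations and unknowns. In this paper, we instead describe the solutions of the attacker's linear system. This corrects the theorem, and it shows how to go beyond the guarantee that it claims. Our contributions, stated precisely in Theorem~\ref{thm:main}, are the following.

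\begin{itemize}
\item We show that the protocol of~\cite{jeon} has $T_p\le t_g+1$.
\item We obtain $T_p=\infty$ by alternating between two partitions and two public penalties. We also strengthen the guarantee from non-recovery to statistical indistinguishability.
\item For the unchanged protocol, we prove that no pattern is private for more than $O((sn)^{2/3})$ iterations, outside a finite set of penalty values. We construct patterns of matching order for every fixed $s\ge5$, all large $n$ divisible by $s$, and every positive penalty. This is our main technical result. For $s=3$ and $s=4$ our constructions reach $n^{1/2}$ and $n^{3/5}$, and do not match the upper bound.
\item We show that varying positive penalties break the $n^{2/3}$ barrier. They give $n/s$ private iterations, which is optimal within a factor $s/(s-1)$.
\end{itemize}

\section{Group-based Averaging by ADMM}
Let $N$ be a set of $n$ users, and let $s\ge2$ divide $n$. User $k$ holds $w_k$, and the goal is to compute $\bar w=\frac1n\sum_kw_k$. All updates act coordinatewise, so we take $w_k\in\R$. For a vector $f$ indexed by users, we write $f(g)=\sum_{k\in g}f_k$. Unit vectors are denoted by $e_k$.

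\subsection{The Aggregation Algorithm}
A \emph{pattern} is a sequence $\pi_1,\pi_2,\dots$ of partitions of $N$ into groups of size $s$. The group of $u$ in $\pi_i$ is $\pi_i(u)$.

\begin{definition}[Gap]
Partitions are \emph{compatible} if no pair of users shares a group in two of them. A pattern has \emph{gap} $t_g$ if it cycles through $t_g$ compatible partitions.
\end{definition}

Algorithm~\ref{alg} is the aggregation routine of \cite[Alg.~3]{jeon}, except that the public penalty $\rho_i\in(-2,\infty)\setminus\{0\}$ may depend on the iteration. The original is the case $\rho_i=\rho>0$.

\begin{algorithm}[ht]
\caption{Group-based ADMM Aggregation}\label{alg}
\begin{algorithmic}
\State $z^0=0$; each user $k$ privately chooses $\lambda_k^0$
\For{$i=1,2,\dots$, all users $k$ in parallel}
\State $x_k^i=(2w_k-\lambda_k^{i-1}+\rho_iz^{i-1})/(2+\rho_i)$
\State Send $y_k^i=x_k^i+\lambda_k^{i-1}/\rho_i$ to the group $g=\pi_i(k)$
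\State Announce $z_g^i=y^i(g)/n$ to the other groups
\State $z^i=\sum_{g\in\pi_i}z_g^i$ \Comment{Current output}
\State $\lambda_k^i=\lambda_k^{i-1}+\rho_i(x_k^i-z^i)$
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Proof of Convergence}
The convergence argument of~\cite{jeon} extends to varying penalties.

\begin{lemma}\label{lem:conv}
For $i\ge2$, $z^i-\bar w=\frac{\rho_i}{2+\rho_i}(z^{i-1}-\bar w)$.
\end{lemma}
\begin{proof}
The dual update can be written as
\begin{equation}\label{eq:dual}
\lambda_k^i=\rho_i(y_k^i-z^i).
\end{equation}
Hence $\sum_k\lambda_k^i=0$ for $i\ge1$. For $i\ge2$, it follows that $z^i$ is the mean of the $x_k^i$, which is $(2\bar w+\rho_iz^{i-1})/(2+\rho_i)$.
\end{proof}

\section{Privacy of Group-based Averaging}
As in~\cite{jeon}, the attacker is one honest-but-curious user $u$. Its \emph{view} consists of $w_u$, $\lambda_u^0$, the messages $y_k^i$ with $k\in\pi_i(u)$, and all group sums $z_g^i$. We use the privacy criterion of that paper, namely that the attacker's equations do not determine another user's input.

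\begin{definition}[Privacy]
The first $T$ iterations are \emph{private} if, for all users $u\ne v$ and every $(w,\lambda^0)\in\R^{2n}$, some other point of $\R^{2n}$ has a different $w_v$ and gives $u$ the same view of these iterations. The least $T$ that is not private is $T_p$.
\end{definition}

\subsection{Privacy Analysis of the Gap-based Algorithm}
Put $\alpha_i=2/(2+\rho_i)$, $\theta_0=1$ and $\theta_i=\alpha_1\cdots\alpha_i$. For a constant penalty we have $\theta_i=\alpha^i$, where $\alpha=2/(2+\rho)$.

\begin{definition}[Invisible Pair]
A pair $(a,b)\in\R^N\times\R^N$ is \emph{invisible} to $u$ if $a_u=b_u=0$ and, for every $i\le T$,
\begin{align}
a(g)&=\theta_i\,b(g) &&\text{for all } g\in\pi_i,\label{eq:G}\\
a_k&=\theta_i\,b_k &&\text{for all } k\in\pi_i(u).\label{eq:U}
\end{align}
\end{definition}

\begin{lemma}\label{lem:inv}
Adding $(\delta w,\delta\lambda)$ to $(w,\lambda^0)$ preserves the view of $u$ if and only if $(a,b)=(2\delta w,\,2\delta w-\delta\lambda)$ is invisible to $u$. Thus $T$ iterations are private if and only if, for all $u\ne v$, some pair invisible to $u$ has $a_v\ne0$.
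\end{lemma}
\begin{proof}
The view is linear in $(w,\lambda^0)$, so we must decide when the run started from $(\delta w,\delta\lambda)$ has zero view. In this run $\lambda^0=a-\theta_0b$. Suppose that $z^{i-1}=0$ and $\lambda^{i-1}=a-\theta_{i-1}b$. Then
\[
\rho_iy^i=(1-\alpha_i)a+\alpha_i\lambda^{i-1}=a-\theta_ib.
\]
So the messages seen by $u$ in iteration $i$ vanish exactly when \eqref{eq:G} and \eqref{eq:U} hold for $i$. In that case $z^i=0$, and \eqref{eq:dual} gives $\lambda^i=a-\theta_ib$. Induction completes the proof.
\end{proof}

\begin{lemma}\label{lem:meet}
If the penalties are positive and $T$ iterations are private, then $\pi_1,\dots,\pi_T$ are compatible. In particular $T\le(n-1)/(s-1)$, and a pattern of gap $t_g$ has $T_p\le t_g+1$.
\end{lemma}
\begin{proof}
The $\theta_i$ are strictly decreasing. If $u$ and $v$ meet in iterations $i\ne j$, then \eqref{eq:U} gives $a_v=\theta_ib_v=\theta_jb_v$, so $a_v=0$. A user must therefore meet $s-1$ new users in every iteration. Finally, $\pi_{t_g+1}=\pi_1$ in a pattern of gap $t_g$.
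\end{proof}

For every $t_g\ge2$, this contradicts $T_p=2t_g$. The proof in~\cite{jeon} considers only multiples of $t_g$, and so misses iteration $t_g+1$. It also discards the group sums. We will see that these can expose an input long before any pair meets twice.

\subsection{Extending Privacy through the Pattern and the Penalty}
Let $H(n,s)$ be the largest $T$ such that some pattern is private for $T$ iterations under every constant penalty $\rho>0$. This is the best guarantee that depends on the pattern alone.

\begin{theorem}\label{thm:main}
Algorithm~\ref{alg} has the following properties.

\emph{(a) Alternating penalty.} Let $0<\gamma<1$. Take $\rho_i=2\gamma$ for odd $i$ and $\rho_i=-2\gamma/(1+\gamma)$ for even $i$. Then $|z^i-\bar w|\le\gamma^{i-1}|z^1-\bar w|$, and every pattern of gap $2$ has $T_p=\infty$.

If $n\ge s^2$, one such pattern has a stronger property. Let the $\lambda_k^0$ be independent and uniform on $[0,1)$. For every $u$, and all inputs $w,w'$ with equal averages and $w_u=w'_u$, the two infinite views of $u$ have total variation distance at most $\gamma n\|w-w'\|_1$.

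\emph{(b) Positive penalties.} At most $(n-1)/(s-1)$ iterations are private. Suppose that $n/s>1$ has no prime factor smaller than $s$. Then for every $\rho>0$, some pattern and some penalties in $(0,\rho]$ give $n/s$ private iterations.

\emph{(c) Constant penalty.} We have
\begin{align}
H(n,s)&\le3\big\lceil((s-1)n)^{1/3}\big\rceil^2,\label{eq:up}\\
H(n,2)&<8\cdot4^{\sqrt{2\log_2n}}.\label{eq:up2}
\end{align}
These bounds also hold for patterns tailored to one $\rho>0$, unless $\rho$ lies in a finite set of algebraic numbers depending on $n$ and $s$. For fixed $s$, as $n\to\infty$ through the multiples of $s$,
\[
H(n,s)=\begin{cases}\Omega(n^{1/2}),&s=3,\\ \Omega(n^{3/5}),&s=4,\\ \Theta(n^{2/3}),&s\ge5.\end{cases}
\]
\end{theorem}

We prove (a) here and the upper bounds of (c) in Section~\ref{sec:up}. The upper bound of (b) is Lemma~\ref{lem:meet}. The constructions for (b) and (c) are in Section~\ref{sec:con}.

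\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
The factors in Lemma~\ref{lem:conv} are $\gamma/(1+\gamma)$ and $-\gamma$, which gives the convergence bound. We have $\theta_i=1/(1+\gamma)$ for odd $i$ and $\theta_i=1$ for even $i$. In the notation of Lemma~\ref{lem:inv},
\[
a-\theta_ib=\begin{cases}(\delta\lambda+2\gamma\,\delta w)/(1+\gamma),&i\text{ odd},\\ \delta\lambda,&i\text{ even}.\end{cases}
\]
Define a graph $\Gamma_u$ on $N\setminus\{u\}$ by joining users who share a group that does not contain $u$. For an edge $vv'$, take $\delta w=e_v-e_{v'}$. Take $\delta\lambda=0$ if the shared group is in $\pi_1$, and $\delta\lambda=-2\gamma\,\delta w$ if it is in $\pi_2$. By the display, this change preserves the entire view of $u$. By compatibility, every $v\ne u$ lies in a group without $u$. So $\Gamma_u$ has no isolated vertex, and $T_p=\infty$.

Suppose that $\Gamma_u$ is connected. Adding the changes along a simple path realizes $\delta w=e_v-e_{v'}$ for any $v,v'\ne u$, with all entries of $\delta\lambda$ in $\{0,\pm2\gamma\}$. The vector $w'-w$ is a nonnegative combination of such differences, with total weight $\|w-w'\|_1/2$. Hence there is a fixed $\delta\lambda$ with $\|\delta\lambda\|_1\le\gamma n\|w-w'\|_1$ such that $(w',\lambda^0)$ and $(w,\lambda^0-\delta\lambda)$ always give the same view. The uniform distribution on the unit cube is within total variation distance $\|\delta\lambda\|_1$ of its translate by $-\delta\lambda$. This gives the stated bound.

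It remains to make every $\Gamma_u$ connected. Let $q=n/s\ge s$. Identify the users with the edges $U_jU'_{j+t}$ of a simple bipartite graph, where $j\in\Z_q$ and $0\le t<s$. The stars at the $U_j$ form $\pi_1$, and the stars at the $U'_j$ form $\pi_2$. These partitions are compatible. By symmetry let $u=U_0U'_t$, and delete its two ends from the Hamilton cycle $U'_0U_0U'_1U_1\cdots U'_{q-1}U_{q-1}$. If $t\le1$, a path remains. If $t\ge2$, two paths remain, and the edge $U_{t-1}U'_{t+1}$ joins them. So the groups without $u$ form a connected graph. They cover $N\setminus\{u\}$, so $\Gamma_u$ is connected.
\end{proof}

\subsection{The Limit of a Constant Penalty}\label{sec:up}
For a set $J$ of iterations, let
\[
Z_J=\{f\in\R^N: f(g)=0\text{ for all }i\in J,\ g\in\pi_i\}.
\]
We show that compatibility makes $Z_J$ small, while privacy makes it large for some $J$. The first step is the standard trace argument for design matrices~\cite{bdwy,dsw}.

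\begin{lemma}\label{lem:rank}
If the partitions $\pi_i$, $i\in J$, are compatible, then $|J|\dim Z_J\le(s-1)n$.
\end{lemma}
\begin{proof}
Let $B$ be the incidence matrix of groups against users. Then $B^{\mathsf T}B=|J|\,\mathrm{Id}+A$, where $A$ is a symmetric $0/1$ matrix with $(s-1)n|J|$ ones. On $Z_J=\ker B$, the matrix $A$ acts as $-|J|$. Therefore $|J|^2\dim Z_J\le\operatorname{tr}A^2=(s-1)n|J|$.
\end{proof}

The second step treats $\alpha$ as an indeterminate $X$ and compares degrees.

\begin{lemma}\label{lem:deg}
Let $I$ be a finite set of iterations, and let $a,b\in\Q[X]^N$. Suppose that, for every $i\in I$,
\begin{itemize}
\item $a(g)=X^ib(g)$ for all $g\in\pi_i$, and
\item $a(S)=X^ib(S)\ne0$ for some set $S\subseteq N$.
\end{itemize}
Then for every positive integer $m$ with $m^2<|I|$, there is $J\subseteq I$ with $|J|\ge(|I|-m^2)/2$ and $\dim Z_J\ge m$.
\end{lemma}
\begin{proof}
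Let $\Delta_a$ be the set of degrees of the nonzero polynomials in the $\Q$-span of the $a_k$. Let $\tau_a$ be its $m$-th largest element, or $-\infty$ if $|\Delta_a|<m$. Put $\Delta_a^+=\{d\in\Delta_a:d\ge\tau_a\}$, so that $|\Delta_a^+|\le m$. Define $\Delta_b$, $\tau_b$ and $\Delta_b^+$ in the same way.

The second hypothesis puts $I$ inside the difference set $\Delta_a-\Delta_b$. Since $|I|>m^2$, at least one of $\tau_a,\tau_b$ is finite. Discard the at most $m^2$ iterations in $\Delta_a^+-\Delta_b^+$, and split the remaining ones into
\[
J_a=\{i:\tau_a\ge\tau_b+i\},\qquad J_b=\{i:\tau_a<\tau_b+i\}.
\]
One of these sets has at least $(|I|-m^2)/2$ elements.

Suppose it is $J_a$. Then $\tau_a$ is finite. Let $i\in J_a$ and $g\in\pi_i$. If $\deg a(g)\ge\tau_a$, then $\deg b(g)=\deg a(g)-i\ge\tau_b$, and $i$ would have been discarded. Hence $\deg a(g)<\tau_a$. For $d\in\Delta_a^+$, let $f^d\in\Q^N$ list the coefficients of $X^d$ in the $a_k$. We have shown that these $m$ vectors lie in $Z_{J_a}$.

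They are linearly independent. Indeed, for each $d\in\Delta_a^+$ choose $c^d\in\Q^N$ with $\deg\sum_kc^d_ka_k=d$. The inner product $\langle c^d,f^{d'}\rangle$ is zero for $d'>d$ and nonzero for $d'=d$. These products thus form a nonsingular triangular matrix.

If the large set is $J_b$, then $\tau_b$ is finite. For $i\in J_b$ and $g\in\pi_i$, the inequality $\deg b(g)\ge\tau_b$ would give $\deg a(g)>\tau_a$, so it is again impossible. The same argument applies to the coefficients of $b$.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:main}(c)]
Let $T$ iterations be private for a transcendental $\rho$. Then $\alpha$ is transcendental, and we identify $\Q[\alpha]$ with $\Q[X]$.

Fix $u$. The pairs invisible to $u$ solve a linear system over $\Q(\alpha)$, whose real solutions are spanned by its solutions over $\Q(\alpha)$. By Lemma~\ref{lem:inv}, no coordinate $a_v$ with $v\ne u$ vanishes on all solutions. A vector space over an infinite field is not a finite union of proper subspaces. So one solution has $a_v\ne0$ for all $v\ne u$, and we may clear its denominators.

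Lemma~\ref{lem:deg} now applies with $I=\{1,\dots,T\}$, taking $S=\{v\}$ for any $v\in\pi_i(u)\setminus\{u\}$. With Lemmas~\ref{lem:meet} and~\ref{lem:rank}, it gives
\begin{equation}\label{eq:m}
T\le m^2+2(s-1)n/m
\end{equation}
for every positive integer $m$, the case $m^2\ge T$ being trivial. The choice $m=\lceil((s-1)n)^{1/3}\rceil$ proves \eqref{eq:up}.

Now let $s=2$. For each group $g=\{u,v\}$, some pair invisible to $u$ has $a(g)=a_v\ne0$. As above, we obtain one polynomial pair with $a(g)=X^ib(g)\ne0$ for all $i\le T$ and $g\in\pi_i$. We claim that any such system with at least $2\cdot4^j$ iterations, not necessarily consecutive, has at least $2^{j(j+1)/2}$ users. This is clear for $j=0$.

For $j\ge1$, Lemma~\ref{lem:deg} with $m=2^j$ gives $|J|\ge2\cdot4^{j-1}$ and $\dim Z_J\ge2^j$. Consider the graph whose edges are the groups used in $J$. A vector in $Z_J$ is determined by one value in each component, so there are at least $2^j$ components. Each satisfies the hypothesis for $j-1$, and the claim follows. For $T\ge2$, the largest $j$ with $2\cdot4^j\le T$ thus satisfies $j\le\sqrt{2\log_2n}$. This proves \eqref{eq:up2}.

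Finally, by Lemma~\ref{lem:meet} only the finitely many patterns of length less than $n$ matter. Their privacy is decided by the ranks of finitely many matrices whose entries are integer polynomials in $\alpha$. Outside finitely many algebraic values, these ranks equal the ranks at a transcendental $\alpha$.
\end{proof}

\section{The Group Constructions}\label{sec:con}
In both constructions the users form $s$ parts, and each group takes one user from each part. The attacker's part is denoted by $o$. By Lemma~\ref{lem:inv}, our task is to exhibit invisible pairs. The ADMM variables are no longer needed, and we reuse the letter $x$.

\subsection{Connection to Transversal Designs and Regular Polygons}
We use the cyclic resolvable transversal design. The penalties are chosen so that the $\theta_i$ describe the chord directions of an affinely regular polygon.

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}(b)]
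Let $q=n/s$. The users are the pairs $(t,x)$ with $0\le t<s$ and $x\in\Z_q$. For $1\le i\le q$, the groups of $\pi_i$ are $\{(t,x+ti):0\le t<s\}$, $x\in\Z_q$. Let $\omega$ be the angle $\pi/q$, let $M=q+4q/\rho$, and set
\[
\theta_i=\frac{M+\cot((i-\frac12)\omega)}{M+q}.
\]
Since $\cot(\omega/2)<q$, we have $1>\theta_1>\dots>\theta_q>\frac{M-q}{M+q}$. These values are produced by the penalties $\rho_i=2(\theta_{i-1}/\theta_i-1)$, which lie in $(0,\rho]$.

For an angle $A$, define $P(A)=\big(\frac{\sin A-M\cos A}{M+q},\,-\cos A\big)$. With $\sigma=(A+B)/2$,
\[
P(A)-P(B)=2\sin\tfrac{A-B}{2}\Big(\frac{\cos\sigma+M\sin\sigma}{M+q},\ \sin\sigma\Big).
\]
We draw two conclusions.
\begin{enumerate}
\item[(i)] If $A+B\equiv(2i-1)\omega\pmod{2\pi}$, the first coordinate is $\theta_i$ times the second.
\item[(ii)] If $A$ and $B$ are integer multiples of $\omega$ that differ modulo $2\pi$, the first coordinate is nonzero. Indeed, either $\sin\sigma=0$ or $|\cot\sigma|\le\cot(\omega/2)<M$.
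\end{enumerate}

Fix $u=(o,x_0)$ and a part $t\ne o$. By the hypothesis on $q$, there is an integer $c$ with $c(t-o)\equiv1\pmod q$. The $2q$ angles $A_x=-2cx\omega$ and $B_x=(2cx-1)\omega$ are distinct modulo $2\pi$. Put
\[
(a_k,b_k)=\begin{cases}P(A_x)-P(A_{x_0}),&k=(o,x),\\ P(A_{x_0})-P(B_x),&k=(t,x),\\ (0,0),&\text{otherwise.}\end{cases}
\]
If $(o,x)$ and $(t,x')$ share a group in $\pi_i$, then $A_x+B_{x'}\equiv(2i-1)\omega$, and the sum over that group is $P(A_x)-P(B_{x'})$. So (i) gives \eqref{eq:G}, and its case $x=x_0$ gives \eqref{eq:U}. Also $a_u=b_u=0$. By (ii), $a_v\ne0$ for every $v\ne u$ in parts $o$ and $t$. Since $t$ was arbitrary, the $q$ iterations are private.
\end{proof}

\subsection{Connection to Subspace Arrangements}
For a constant penalty, the proof of Lemma~\ref{lem:deg} suggests what an optimal pattern should look like. The entries of $a$ and of $b$ should each use about $\sqrt T$ powers of $\alpha$, whose ratios give all $T$ powers. We obtain such vectors as functions of labels that two members of a group have in common.

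\begin{definition}[Template]
Let $W_0,\dots,W_{s-1}$ be $d$-dimensional subspaces of $\Q^D$. A \emph{label} of $(t,t')$ is a linear map on $\Q^D$ that vanishes on $W_t+W_{t'}$. The subspaces form a \emph{$(D,d)$-template} if the following hold for every index $o$.
\begin{enumerate}
\item[(T1)] $\bigcap_{t\ne o}(W_o+W_t)=W_o$.
\item[(T2)] For each $t\ne o$ there are $t',h\notin\{o,t\}$, possibly equal, and labels $\xi$ of $(t,h)$, $\xi'$ of $(h,t')$ and $\eta$ of $(t,t')$, such that $\xi=\xi'$ on $W_o$ and $(\xi,\eta)$ is injective on $W_o$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:temp}
There is a $(3,1)$-template for $s=3$, an $(8,3)$-template for $s=4$, and a $(5,2)$-template for every $s\ge5$.
\end{lemma}
\begin{proof}
In this proof, angle brackets denote spans.

\emph{Case $s=3$.} Take $W_t=\langle e_t\rangle$. Condition (T1) is clear. For (T2), let $t'=h$ be the third index, let $\xi=\xi'=0$, and let $\eta$ be coordinate $o$.

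\emph{Case $s=4$.} Write $\Q^8=Y_0\oplus\dots\oplus Y_3$ with $\dim Y_j=2$. In $Y_j$ choose three pairwise independent vectors $p_{jt}$, $t\ne j$. Let $W_t=\langle p_{jt}:j\ne t\rangle$. The space $W_o+W_t$ is the direct sum of its components in the $Y_j$. Its component in $Y_o$ is $\langle p_{ot}\rangle$, and its component in $Y_t$ is $\langle p_{to}\rangle$. Intersecting over $t$ gives (T1).

For distinct $j,t\ne o$, let $\ell_{jt}$ be the linear form that depends only on the $Y_j$-component and has $\ell_{jt}(p_{jt})=0$ and $\ell_{jt}(p_{jo})=1$. It is a label of $(j,t)$, and on $W_o$ it is the coefficient of $p_{jo}$. For (T2), let $t',h$ be the two remaining indices, and take $\xi=\ell_{ht}$, $\xi'=\ell_{ht'}$ and $\eta=(\ell_{tt'},\ell_{t't})$.

\emph{Case $s\ge5$.} Read the subscripts of $e_0,\dots,e_4$ modulo $5$, and put
\[
W_t=\begin{cases}\langle e_{t+2}+e_{t+3},\ e_{t+4}\rangle,&0\le t\le4,\\ \langle e_3+te_4,\ te_0+e_1+e_2\rangle,&5\le t<s.\end{cases}
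\]
For $0\le h\le4$, let $K_h=\langle e_{h+2},e_{h+3},e_{h+4}\rangle$, which contains $W_h$. Call three indices other than $h$ \emph{good for $h$} if their subspaces have bases $(p_j,f_j)$ such that the three $p_j$ form a basis of $K_h$ and the three $f_j$ are pairwise independent modulo $K_h$.

We first check that every pair of indices lies in a good triple, using the following bases.
\begin{center}
\begin{tabular}{cccc}
\toprule
$h$&$j$&$p_j$&$f_j \bmod K_h$\\
\midrule
$0$&$1$&$e_3+e_4$&$e_0$\\
$0$&$3$&$e_2$&$e_0+e_1$\\
$0$&$4$&$e_3$&$e_1$\\
$0$&$\ge5$&$e_3+je_4$&$je_0+e_1$\\
\midrule
$1$&$0$&$e_4$&$e_2$\\
$1$&$2$&$e_4+e_0$&$e_1$\\
$1$&$\ge5$&$e_3+je_4$&$e_1+e_2$\\
\bottomrule
\end{tabular}
\end{center}
The triple $\{3,j,j'\}$ is good for $0$ whenever $j,j'$ are distinct elements of $\{1,4\}\cup\{5,\dots,s-1\}$. The triple $\{0,2,j\}$ is good for $1$ whenever $j\ge5$. These cover every pair containing an index $j\ge5$. By cyclic symmetry, the five shifts of $\{1,3,4\}$ modulo $5$ are good, and they cover the remaining pairs.

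Now let $\{o,t,t'\}$ be good for $h$. Let $\xi$ and $\xi'$ be the linear forms with kernels $K_h+\langle f_t\rangle$ and $K_h+\langle f_{t'}\rangle$, scaled so that $\xi(f_o)=\xi'(f_o)=1$. They are labels of $(t,h)$ and $(h,t')$. Both vanish at $p_o$, so they agree on $W_o$. Let $\eta$ be the coefficient of $p_o$ in the basis $p_o,p_t,p_{t'},f_t,f_{t'}$ of $\Q^5$. It is a label of $(t,t')$. Since $\xi(p_o)=0$ and $\xi(f_o)=\eta(p_o)=1$, we obtain (T2).

For (T1), take a vector in the intersection. It lies in $W_o+W_h\subseteq K_h+\langle f_o\rangle$. As it also lies in $W_o+W_t$, it belongs to $W_o+\langle p_t\rangle$. Likewise it belongs to $W_o+\langle p_{t'}\rangle$. The vectors $p_o,f_o,p_t,p_{t'}$ are independent, so it lies in $W_o$.
\end{proof}

\subsection{From Templates to Groups}
\begin{lemma}\label{lem:build}
For every $(D,d)$-template there is a constant $C$ with the following property. For all large primes $q$, some pattern on $sq^{D-d}$ users is private for $\lfloor q/(2C)\rfloor^d$ iterations under every constant $\rho>0$.
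\end{lemma}
\begin{proof}
\emph{The pattern.} Choose a linear map $R:\Q^D\to\Q^d$ that is bijective on every $W_t$. Such a map exists, since its entries need only avoid the zeros of $s$ nonzero polynomials. Let $S_t:\Q^d\to W_t$ be the inverse of $R$ on $W_t$.

For each $(o,t)$, fix labels as in (T2). Scale them so that $\xi S_o=\xi'S_o$ and $\eta S_o$ are integer matrices, and let $C\ge1$ bound the absolute row sums of all these matrices. We now have finitely many rational matrices, including bases of the $W_t$. For a large prime $q$ they reduce modulo $q$, the identities among them persist, and so does the rank condition (T1). We keep the same names for the reductions.

Part $t$ of the users is $V_t=\F_q^D/W_t$. Each $x\in\F_q^D$ defines a group $g_x$, consisting of the user $x+W_t$ of each part $t$. Every coset of $W_t$ contains exactly one point with a given value of $R$. Hence $\{g_x:Rx=r\}$ is a partition for each $r\in\F_q^d$. Put $m=\lfloor q/(2C)\rfloor$ and $\mu=(1,m,\dots,m^{d-1})$. For $r\in\{0,\dots,m-1\}^d$, we use this partition in iteration $i(r)=1+\mu\cdot r$. This defines iterations $1,\dots,m^d$.

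Fix an attacker $u=x_0+W_o$ with $Rx_0=0$. Its group in iteration $i(r)$ is $g_{x_0+S_or}$.

\emph{Users in another part $t$.} Take $t',h,\xi,\xi',\eta$ from (T2). By injectivity, there are rational matrices $L_1,L_2$ with $L_1\xi S_o+L_2\eta S_o=\mathrm{Id}$. Define, over $\Q$,
\[
\phi(r)=1+\mu\cdot L_1\xi S_or,\qquad \psi(r)=-\mu\cdot L_2\eta S_or,
\]
so that $\phi(r)-\psi(r)=i(r)$. For the $r$ that we use, the integer vectors $\xi S_or$ and $\eta S_or$ have entries of absolute value less than $q/2$. They are therefore determined by their residues. So there are positive functions $F,G$ on residue vectors with
\[
F(\xi S_or\bmod q)=\alpha^{\phi(r)},\quad G(\eta S_or\bmod q)=\alpha^{\psi(r)}
\]
for these $r$, and with value $1$ elsewhere.

For a label $\zeta$ of $(j,j')$ with $j\ne j'$, define $E_{j,j'}(F,\zeta)\in\R^N$ as follows. Its value at $x+W_j\in V_j$ is $F(\zeta(x-x_0))$, its value at $x+W_{j'}\in V_{j'}$ is $-F(\zeta(x-x_0))$, and it vanishes on the other parts. It is well defined because $\zeta$ is a label, and it sums to zero on every $g_x$. Put $E_{j,j}=0$. Now let
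\[
a=E_{t,h}(F,\xi)+E_{h,t'}(F,\xi'),\qquad b=E_{t,t'}(G,\eta).
\]
Both sides of \eqref{eq:G} vanish, and $a=b=0$ on $V_o$.

Consider the attacker's group in iteration $i(r)$. There $\xi$ and $\xi'$ take the same value $\xi S_or$. So $(a_k,b_k)$ equals $(\alpha^{\phi(r)},\alpha^{\psi(r)})$ at the member in part $t$, the negative of this at the member in part $t'$, and zero at the other members. Since $\phi(r)-\psi(r)=i(r)$, condition \eqref{eq:U} holds. The pair is thus invisible to $u$, and $a_v>0$ for every $v\in V_t$.

\emph{Users in the attacker's part.} Let $v=x_1+W_o\ne u$. By (T1), there is $t\ne o$ such that the coset $\Omega=x_1+W_o+W_t$ does not contain $x_0$. Let $a$ be $1$ on the users of $V_o$ contained in $\Omega$, $-1$ on the users of $V_t$ contained in $\Omega$, and $0$ elsewhere. Let $b=0$. Then $a(g_x)=0$ for every $x$, and $a$ vanishes on $g_x$ when $x\notin\Omega$. The latter case includes all groups of $u$. So this pair is invisible to $u$, and $a_v=1$.
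\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:main}(c)]
Put $\kappa=D-d$. Lemmas~\ref{lem:temp} and~\ref{lem:build} give $\Omega(n^{d/\kappa})$ private iterations when $n=sq^\kappa$. The exponents $d/\kappa$ are $1/2$, $3/5$ and $2/3$.

To reach all large $n$, we use a theorem of Wei and Wooley \cite[Thm.~1.1]{ww}. For every $\kappa\ge2$ there is a modulus $Q_\kappa$ with the following property. For fixed $L>\max\{6,2\kappa(\kappa-1)\}$, every large integer $n'\equiv L\pmod{Q_\kappa}$ is a sum of the $\kappa$-th powers of $L$ primes, each equal to $(1+o(1))(n'/L)^{1/\kappa}$.

Letting $L$ range over $Q_\kappa$ consecutive values, we can write $n/s=\sum_jq_j^\kappa$ with every prime $q_j=\Omega(n^{1/\kappa})$. Run the corresponding patterns on disjoint sets of users, and stop when the shortest ends. Extend invisible pairs by zero. This handles $u$ and $v$ in the same set. If they lie in different sets, take a pair with $a_v\ne0$ that is invisible to some other user of the set of $v$. It satisfies \eqref{eq:G} and vanishes on the whole set of $u$, so it is invisible to $u$ as well.
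\end{proof}

\section{Consequences for Federated Learning}
The experiments in~\cite{jeon} use $9$ and $15$ users, with gaps $4$ and $5$. The stated guarantees of $7$ and $9$ iterations must be lowered to at most $4$ and $5$. Theorem~\ref{thm:main}(a) removes the limit in both settings, with groups of three and the same dual initialization.

The main training runs in~\cite{jeon} stop after two iterations, and these are private in the sense defined above. Indeed, $a-\theta_1b$ and $a-\theta_2b$ can be prescribed independently, so the edge argument in the proof of (a) applies. Lemma~\ref{lem:conv} also shows that two iterations determine the exact average, as $\bar w=((2+\rho_2)z^2-\rho_2z^1)/2$. The horizon matters when the iteration is continued and $z^i$ itself is used as the output.

For larger networks, maximizing the gap is the wrong design goal. A Kirkman triple system on $999$ users has $499$ parallel classes. Yet \eqref{eq:m} with $m=13$ allows at most $476$ private iterations for all but finitely many $\rho$. As $n$ grows, the usable fraction of the classes tends to zero.

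Our guarantees concern one aggregation in exact arithmetic and one curious user. Two colluding users who meet $v$ at different values of $\theta_i$ recover $w_v$, as in Lemma~\ref{lem:meet}. Parts (b) and (c) exclude exact recovery, and only part (a) gives a statistical guarantee. In (a), the output $z^i$ converges but the local variables need not, and a small $\gamma$ makes the messages of order $1/\gamma$.

\section{Related Work}
The protocol, the gap and the use of resolvable designs are due to Jeon et al.~\cite{jeon}. Kang et al.~\cite{kang} also use Kirkman triple systems for group-based consensus. We know of no earlier correction of the $2t_g$ bound, and of no earlier determination of the optimal number of private iterations. Dekker et al.~\cite{dekker} relate reconstruction from repeated sums to the girth of the network, and El Mrini et al.~\cite{elmrini} reconstruct inputs from the linear equations revealed by gossip.

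Privacy for an unlimited number of iterations is known for other protocols. Li et al.~\cite{li} obtain it from random dual variables in a subspace that does not converge. The work closest to Theorem~\ref{thm:main}(a) is SHARD~\cite{shard}. It splits each input into shares, sums them in different partitions, and requires the graph of honest users to be connected. That sharing principle underlies (a); our addition is that a public choice of penalties makes the ADMM messages act as such shares. Varying penalties have been used for privacy together with encryption~\cite{zaw} or randomization~\cite{zkl,ye}. Ours are public and deterministic.

Lemma~\ref{lem:rank} is a simple case of the rank bounds in~\cite{bdwy,dsw}. The polygon in part (b) adapts a classical example from tomography: alternate vertices of a regular $2q$-gon have equal projections in $q$ directions. See~\cite{mps} for this reconstruction problem. To our knowledge, the degree argument of Lemma~\ref{lem:deg} and the template construction are new.

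\section{Conclusion}
We have replaced the $2t_g$ bound for group-based ADMM aggregation by guarantees for three kinds of penalty. For fixed $s\ge5$, the optimal number of private iterations has order $n^{2/3}$ with a constant penalty. Varying positive penalties raise it to order $n$, and an alternating penalty makes it infinite. It remains open to find the constant-penalty exponents for $s=3$ and $s=4$, and to decide whether special algebraic penalties can exceed the $n^{2/3}$ bound.

\end{document}
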